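\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A\ignorespaces}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\NN}{\mathrm{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\Ret}{\operatorname{Ret}}
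\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\title[The hidden retraction of the landing method]{The hidden retraction of the landing method:\\
Riemannian gradient descent for small steps above a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Landing methods handle equality constraints without retractions, by adding a tangent
step that lowers the objective to a normal step that lowers the infeasibility. We prove
that they nevertheless execute a retraction method, exactly and for all time. We assume
smooth data, a compact feasible manifold on which the constraint Jacobian has full rank,
and a small constant step size. The normal step must not overshoot, and its rate must
exceed the largest eigenvalue of the Riemannian Hessian over the critical points. Then a
single continuous map sends all landing sequences that start near the manifold to
sequences of Riemannian gradient descent, with the same step size and one fixed
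retraction. Critical points may be degenerate. Convergence, asymptotic rates and
almost-everywhere statements pass through this map from the feasible method to the
landing method.

The retraction depends on the objective and on the parameters. As the normal rate grows,
it approaches the projection along the chosen normal spaces, which for the usual schemes
on the Stiefel manifold is the polar retraction. The threshold is sharp: we give a problem
on which, at every smaller rate, no continuous map that is bijective on the level sets of
the constraints turns the landing method into a memoryless feasible iteration.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

There are two geometric ways to solve the problem
\begin{equation}\tag{P}
\min_{x\in\E} f(x)\quad\text{subject to}\quad c(x)=0,
\end{equation}
where $f\colon\E\to\R$ and $c\colon\E\to\F$ are smooth maps on Euclidean spaces.
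Riemannian gradient descent stays on the manifold $\M=c^{-1}(0)$ with the help of a
retraction $R$:
\begin{equation}\label{eq:rgd}
y_{k+1}=R_{y_k}\bigl(-\alpha\grad f(y_k)\bigr).
\end{equation}
The landing method of \citet{AP22} saves the cost of $R$ by leaving the manifold. In the
general framework of \citet{GF26}, it reads
\begin{equation}\label{eq:landing}
x_{k+1}=\Phi(x_k),\qquad \Phi(x):=x+\alpha\bigl(d_T(x)+\omega\,d_N(x)\bigr).
\end{equation}
Here $d_T$ is the negative gradient of $f$ along the level set of $c$ through $x$. The
normal term satisfies $\DD c(x)d_N(x)=-H(x)c(x)$ for a positive definite operator $H(x)$.
We scale $d_N$ so that the spectrum of $H$ on $\M$ lies in an interval $[\kappa,1]$ with
$\kappa>0$, and we display its strength as the parameter $\omega$.

Goyens and Feppon identify \eqref{eq:landing} with several infeasible algorithms, and
they show that its design consists of three choices: a tangent metric, a normal space and
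a normal metric. This leaves open how \eqref{eq:landing} relates to the method
\eqref{eq:rgd} that it is meant to replace, and what the two normal choices do to the
optimization dynamics. The two iterations discretize the same flow on $\M$, but this
controls their distance only over a finite horizon, since errors are amplified near saddle
points. Projecting $x_k$ onto $\M$ does not give a feasible method either, because the
next projected point depends on $c(x_k)$ as well.

\subsection*{Contributions}
Assume that $\M$ is compact and that $\DD c$ has full rank on $\M$. The relevant constant is
\begin{equation}\label{eq:Lstar}
L_*:=\max\bigl\{\lambda_{\max}(\Hess f(y)) : y\in\M,\ \grad f(y)=0\bigr\}\ge 0 .
\end{equation}

\medskip\noindent\textbf{(i) Exact equivalence.}
Fix $\omega_0>L_*/\kappa$. For all small $\alpha$ and all $\omega\in[\omega_0,1/\alpha]$, we
construct a retraction $R$ and a continuous map $\pi$ from a tube around $\M$ onto $\M$
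such that
\[
\pi(x_{k+1})=R_{\pi(x_k)}\bigl(-\alpha\grad f(\pi(x_k))\bigr)\qquad\text{for all }k\ge0
\]
and for every starting point in the tube (Theorem~\ref{thm:main}). There is no remainder,
and no assumption on the structure of the critical set. The retraction is smooth in the
tangent vector and continuous in the base point. It is of class $C^r$ if
$\omega_0>(r+1)L_*/\kappa$. The map $\pi$ is a homeomorphism on each level set of $c$, and
preimages of null sets are null. Under the same hypotheses, this gives a transfer
principle from \eqref{eq:rgd} to \eqref{eq:landing} (Corollary~\ref{cor:transfer}).

\medskip\noindent\textbf{(ii) The role of the normal design.}
In this regime the tangent metric on $\M$ determines the gradient, while the normal space
and the normal metric affect the feasible iteration only through the retraction. For
small tangent vectors $\xi$, this retraction is within $O(\norm{\xi}^2/\omega)$ of the
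projection along the normal spaces. The landing method of Ablin and Peyr\'e therefore runs
gradient descent with a perturbed polar retraction (Corollary~\ref{cor:stiefel}).

\medskip\noindent\textbf{(iii) A sharp threshold.}
We give a problem with $\kappa=L_*=1$ on which the equivalence fails for all
$\alpha,\omega\in(0,1)$ (Theorem~\ref{thm:sharp}). The obstruction is topological. It
rules out every memoryless feasible iteration, whether or not it is a gradient method.

\medskip
The retraction is a tool for analysis: it depends on $f$, $\alpha$ and $\omega$, and the
algorithm never computes it. Our bound on $\alpha$ is not explicit. Line searches and
stochastic gradients are not covered.

\subsection*{Contents}
Section~\ref{sec:history} reviews earlier work and Section~\ref{sec:setting} states the
assumptions. Section~\ref{sec:normalform} puts the landing map in normal form, and
Section~\ref{sec:equivalence} proves the equivalence and its consequences.
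Section~\ref{sec:sharp} shows that the threshold is sharp. Section~\ref{sec:stiefel}
treats orthogonality constraints.

\section{Earlier work on landing and on invariant manifolds}\label{sec:history}

The continuous version of \eqref{eq:landing} goes back to \citet{Y80} and \citet{T80}, and
was developed by \citet{SS00}, \citet{FAD20} and \citet{GVAA22}. In continuous time $\M$ is
invariant and carries the Riemannian gradient flow. A finite tangent step destroys this
invariance.

The discrete method has mainly been analyzed with merit functions. This gives complexity
bounds of the same order as those of \citet{BAC19} for \eqref{eq:rgd}; see \citet{STMM23}
and \citet{AVGA24} for prescribed step sizes, and \citet{GF26} for a line search. Locally
quadratic variants are studied by \citet{GF26} and \citet{XGA26}. The constraint
dissolving approach of \citet{XLT24} replaces (P) by an unconstrained problem with the same
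critical points near $\M$. These results compare guarantees or solutions. We are not aware
of an earlier exact correspondence between the iterates of \eqref{eq:landing} and those of
a retraction method.

\medskip\noindent\textbf{Links with the theory of dynamical systems.}
Stabilizing a constraint by a normal term is a classical device in numerical integration
\citep{B72,ACR94}. The persistence of a strongly attracting manifold, with its asymptotic
phase, belongs to the theory of normal hyperbolicity \citep{F71,HPS77,NS13}. The closest
idea to ours is due to \citet{K86}, who used an invariant manifold to show that strictly
stable multistep integrators are one-step methods in disguise. \citet{KS21} used such a
manifold for momentum methods.

Propositions~\ref{prop:graph} and~\ref{prop:shadow} follow this theory, and the argument on
null sets follows \citet{A67}. We include their proofs because we need uniformity in
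$\alpha$ and $\omega$, and because $\Phi$ need not be invertible. By itself, the theory
gives a reduced map equal to $y-\alpha\grad f(y)$ up to an error that is small with
$\alpha$. A retraction requires an error that is quadratic in $\alpha\grad f(y)$, also near
degenerate critical points. We obtain this from a new choice of normal bundle
(Lemma~\ref{lem:bundle}) and by dividing the invariant graph by the gradient
(Proposition~\ref{prop:division}).

\section{Geometric setting and notation}\label{sec:setting}

We write $V:=d_T$, and $\norm{\cdot}$ for Euclidean norms. Smooth means $C^\infty$.

\begin{assumption}\label{A1}
The maps $f$ and $c$ are smooth and $\dim\F<\dim\E$. The set $\M$ is compact and nonempty,
and $\DD c(y)$ is onto for all $y\in\M$.
\end{assumption}

\begin{assumption}\label{A2}
Near $\M$, the field $V$ is smooth with $\DD c(x)V(x)=0$, and $d_N(x)=-S(x)c(x)$ for a
smooth field of linear maps $S(x)\colon\F\to\E$. For $x\in\M$, the operator
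$H(x):=\DD c(x)S(x)$ is self-adjoint with spectrum in $[\kappa,1]$, where $\kappa>0$.
\end{assumption}

\begin{assumption}\label{A3}
On $\M$, one has $V=-\grad f$ for some Riemannian metric $g$ on $\M$.
\end{assumption}

For smooth metrics, both forms of the method of \citet{GF26} satisfy A\ref{A2} and
A\ref{A3} once a constant is moved from $d_N$ to $\omega$. Their operator $H$ is our
$\omega H$. The Hessian in \eqref{eq:Lstar} is taken for $g$.

Let $B_\delta$ be the closed ball of radius $\delta$ in $\F$. For small $\delta$, the
\emph{tube} $\U_\delta$ is the union of the components of $c^{-1}(B_\delta)$ that meet $\M$.
Its \emph{layers} are the level sets of $c$ in $\U_\delta$.

\medskip\noindent\textbf{Retractions.}
A \emph{$C^r$ retraction} is a $C^r$ map $R\colon\TT\M\to\M$ (continuous if $r=0$) such that
each $R_y$ is smooth, $R_y(0)=y$ and $\DD R_y(0)=\Id$. The normal space of the method at
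$y\in\M$ is $\NN_y:=\operatorname{Range}S(y)$, a complement of $\TT_y\M$. For $x$ near $\M$,
let $p_0(x)$ be the unique nearby point $y\in\M$ with $x-y\in\NN_y$. The \emph{projection
retraction} is $\Ret_y(\xi):=p_0(y+\xi)$, for small $\xi\in\TT_y\M$; compare \citet{AM12}.

\medskip\noindent\textbf{An auxiliary metric.}
Our proof uses the tangent term through a single inequality. Let $\hat g$ be a metric on
$\M$, with norm $|\cdot|$ and Levi-Civita connection $\nabla$, and let $L\ge0$ satisfy
\begin{equation}\label{eq:L}
\hat g(\nabla_\xi V,\xi)\ge -L|\xi|^2\qquad\text{for all }\xi\in\TT\M .
\end{equation}
For a gradient, only the critical points matter.

\begin{lemma}\label{lem:metric}
Under A\ref{A1} and A\ref{A3}, every $L>L_*$ satisfies \eqref{eq:L} for some metric $\hat g$.
\end{lemma}
\begin{proof}
Take $\hat g=e^{-2tf}g$. The left side of \eqref{eq:L} is half the Lie derivative of
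$\hat g$ along $V$, evaluated at $(\xi,\xi)$. It equals
\[
e^{-2tf}\bigl(-g(\Hess f[\xi],\xi)+t\norm{\grad f}_g^2\,g(\xi,\xi)\bigr).
\]
The compact set on which $\lambda_{\max}(\Hess f)\ge L$ contains no critical point. Hence
$\lambda_{\max}(\Hess f)-t\norm{\grad f}_g^2\le L$ on $\M$ for $t$ large.
\end{proof}

\noindent\textbf{Conventions.}
Until Theorem~\ref{thm:main}, we assume A\ref{A1}, A\ref{A2} and \eqref{eq:L}, and we fix an
integer $r\ge0$ and a number $\omega_0>(r+1)L/\kappa$. For $\omega_0\le\omega\le1/\alpha$, put
\[
\theta:=\alpha\omega\le1,\qquad \tau:=1/\omega\le\tau_0:=1/\omega_0,\qquad v(y):=\alpha V(y),
\]
so that $\alpha=\theta\tau$. We also write $|\cdot|$ for the norm of $\F$. Operator norms,
distances and volumes on $\M$ refer to $\hat g$. All our maps preserve connected components,
so we may assume that $\M$ is connected. A constant $C$ is independent of $\alpha$, $\omega$
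and $\delta$, whereas $C'$ may depend on them.

\section{Normal form of the landing map via an adapted normal bundle}\label{sec:normalform}

An infeasibility $z=c(x)$ changes the tangent step by a term of order $\alpha|z|$, even above
a critical point. We remove this coupling, up to a multiple of $v$, by projecting onto $\M$
along a tilted normal bundle.

\subsection{The adapted normal bundle}

\begin{lemma}\label{lem:bundle}
There are linear maps $K_\tau(y)\colon\F\to\E$ and bilinear maps $\Gamma_0$, smooth in
$(y,\tau)\in\M\times[0,\tau_0]$, such that $\DD c(y)K_\tau(y)=\Id$,
$\operatorname{Range}K_0(y)=\NN_y$ and
\begin{equation}\label{eq:K}
\tau\,\DD V(y)K_\tau z-S(y)z=-K_\tau H(y)z+\tau\,\Gamma_0[V(y),z]\qquad\text{for all }z\in\F.
\end{equation}
\end{lemma}
\begin{proof}
Let $S_0=SH^{-1}$, and let $P=\Id-S_0\DD c$ be the projector onto $\TT_y\M$ along $\NN_y$.
Consider the Sylvester equation
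\begin{equation}\label{eq:sylvester}
\tau(\nabla V)\,\Xi+\Xi H=-\tau P\,\DD V\,S_0,\qquad \Xi\colon\F\to\TT_y\M .
\end{equation}
By \eqref{eq:L}, its left side is coercive for the Hilbert--Schmidt inner product, with
constant $\kappa-\tau_0L>0$. So it has a unique solution, which is smooth in $(y,\tau)$ and
vanishes at $\tau=0$. Set $K_\tau=S_0+\Xi$.

Differentiating $\DD c\,V=0$ gives $(\Id-P)\DD V u=-S_0\DD^2c[u,V]$ for all $u\in\E$. Moreover,
$\xi\mapsto P\,\DD V\xi$ is the covariant derivative of $V$ for an affine connection on $\M$.
It therefore equals $\nabla_\xi V+\mathcal A[\xi,V]$ for a smooth tensor $\mathcal A$. Since
$K_\tau H-S=\Xi H$, equation \eqref{eq:sylvester} yields
\[
\tau\DD VK_\tau z-Sz+K_\tau Hz=\tau\bigl(\mathcal A[\Xi z,V]-S_0\DD^2c[K_\tau z,V]\bigr).
\qedhere
\]
\end{proof}

\begin{remark}
Suppose that $V$ is the negative gradient on every layer, and let $y$ be a critical point with
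Lagrangian Hessian $W$. Then $g(\DD V(y)u,\xi)=-\langle Wu,\xi\rangle$ for $u\in\E$ and
$\xi\in\TT_y\M$. So for $\tau>0$ the tilt $\Xi(y)$ vanishes exactly when
$\NN_y\perp W\TT_y\M$. This is the SQP normal space singled out in
\citet[Section~5.3]{GF26}.
\end{remark}

Define a projection $p=p_\tau$ onto $\M$ by $p(y+K_\tau(y)w)=y$ for small $w\in\F$. By the
inverse function theorem and compactness, there is $\delta_1>0$, independent of $\tau$, such
that $(p,c)$ is a diffeomorphism from $\U_{\delta_1}$ onto $\M\times B_{\delta_1}$. Its inverse
has the form
\[
X(y,z)=y+K_\tau(y)\,w(y,z),\qquad w(y,z)=z+O(|z|^2).
\]
All these maps are smooth in $\tau$ as well. We decrease $\delta_1$ and require
$\alpha\le\alpha_1$, for a small $\alpha_1$, so that the compositions below are defined. In
these coordinates, the landing map has components
\[
Y(y,z):=p\bigl(\Phi(X(y,z))\bigr),\qquad Z(y,z):=c\bigl(\Phi(X(y,z))\bigr).
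\]

\subsection{Normal form and first-order estimates}

The symbol $\Gamma[\cdot,\cdot]$ stands for a bilinear map, possibly different at each
occurrence. It depends smoothly on $(y,z)$, and its derivatives of each order are bounded
uniformly in $\alpha$ and $\omega$. Such maps arise from Taylor's formula with integral
remainder.

\begin{lemma}\label{lem:normalform}
With $v=v(y)$, one has
\begin{align}
Y(y,z)&=p(y+v)+\Gamma[v,z]+\theta\,\Gamma[z,z],\label{eq:Y}\\
Z(y,z)&=(\Id-\theta H(y))z+\Gamma[v,v]+\theta\,\Gamma[v,z]+\theta\,\Gamma[z,z].\label{eq:Z}
\end{align}
\end{lemma}
\begin{proof}
Let $x=X(y,z)$ and $K=K_\tau(y)$. Expanding $V(x)$ and $S(x)$ in $z$, then using
$\alpha=\theta\tau$ and \eqref{eq:K}, gives
\begin{align*}
\Phi(x)&=y+Kw+v+\theta\bigl(\tau\DD V(y)Kz-S(y)z\bigr)+\theta\,\Gamma[z,z]\\
&=y+v+Kw'+\Gamma[v,z]+\theta\,\Gamma[z,z],
\end{align*}
where $w'=w-\theta H(y)z$ is a smooth matrix times $z$. The function
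$(\xi,w')\mapsto p(y+\xi+Kw')-p(y+\xi)$ vanishes when $\xi=0$ and when $w'=0$. It is thus
bilinear in $(\xi,w')$ with smooth coefficients. Applying $p$ to $\Phi(x)$ proves \eqref{eq:Y}.

The step $d=\Phi(x)-x$ equals $v$ plus $\theta$ times a smooth matrix times $z$. By A\ref{A2},
$\DD c(x)d=-\theta H(x)z=-\theta H(y)z+\theta\,\Gamma[z,z]$. Inserting these facts into
$c(x+d)=z+\DD c(x)d+\Gamma[d,d]$ proves \eqref{eq:Z}.
\end{proof}

\begin{lemma}\label{lem:estimates}
There is a constant $C_0$ such that the following holds for $|z|\le\delta\le\delta_1$, with
$\eta:=C_0(\alpha+\delta)$.
\begin{enumerate}[(i)]
\item One has $|Z|\le(1-\kappa\theta)\delta+C_0\theta(\alpha+\delta^2)$ and
\begin{align*}
|\partial_yY\xi|&\ge(1-\alpha L-\theta\eta)|\xi|, & \norm{\partial_zY}&\le C_0\theta,\\
\norm{\partial_zZ}&\le1-\kappa\theta+\theta\eta, & \norm{\partial_yZ}&\le\theta\eta .
\end{align*}
\item There are linear maps $\Lambda$, $Q$, $A$, $B$, smooth in $(y,z)$, such that
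\[
Z=\Lambda z+Qv(y),\qquad v(Y)=Av(y)+Bz .
\]
Here $A\colon\TT_y\M\to\TT_Y\M$ and $B\colon\F\to\TT_Y\M$, and
\begin{align*}
|A\xi|&\ge(1-\alpha L-\theta\eta)|\xi|, & \norm{B}&\le C_0\theta\alpha,\\
\norm{\Lambda}&\le1-\kappa\theta+\theta\eta, & \norm{Q}&\le C_0\min\{\alpha,|v(y)|\}.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
The field $v$ has $C^1$ norm $O(\alpha)$, and $\alpha\le\tau_0\theta$. Also,
$\norm{\Id-\theta H(y)}\le1-\kappa\theta$ because $\theta\le1$. With these facts, the claims on
$Z$, its derivatives, $\partial_zY$, $\Lambda$ and $Q$ are read off from
Lemma~\ref{lem:normalform}. We take for $Q$ the map $\Gamma[v,\cdot]$ coming from the term
$\Gamma[v,v]$ of \eqref{eq:Z}.

The maps $\varphi_t(y)=p(y+tV(y))$ satisfy $\varphi_0=\mathrm{id}$ and
$\partial_t\varphi_t|_{t=0}=V$. Hence
\[
|\DD\varphi_\alpha\xi|^2=|\xi|^2+2\alpha\,\hat g(\nabla_\xi V,\xi)+O(\alpha^2)|\xi|^2 .
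\]
By \eqref{eq:Y}, the difference $Y(\cdot,z)-\varphi_\alpha$ has $C^1$ norm $O(\theta\delta)$.
Together with \eqref{eq:L}, this bounds $\partial_yY$ from below.

Finally, let $\sigma=\operatorname{Exp}_y^{-1}(Y)$, and let $\Pi$ be the parallel transport
along the corresponding geodesic. Since $\sigma=(Y-y)+\Gamma[Y-y,Y-y]$, equation \eqref{eq:Y}
gives
\[
\sigma=v+\Gamma[v,v]+\Gamma[v,z]+\theta\,\Gamma[z,z],
\]
where the remainders can be taken in $\TT_y\M$. Taylor's formula along the geodesic reads
$V(Y)=\Pi\bigl(V(y)+\nabla_\sigma V+\Gamma[\sigma,\sigma]\bigr)$. Therefore
\[
v(Y)=\Pi\bigl(v+\alpha\nabla_vV+\alpha\Gamma[v,v]+\alpha\Gamma[v,z]+\alpha\theta\,\Gamma[z,z]\bigr).
\]
Set $A\xi=\Pi(\xi+\alpha\nabla_\xi V+\alpha\Gamma[v,\xi]+\alpha\Gamma[\xi,z])$ and
$B=\alpha\theta\,\Pi\Gamma[z,\cdot]$. The bounds follow, because $\Pi$ is an isometry and
$|\xi+\alpha\nabla_\xi V|\ge(1-\alpha L)|\xi|$ by \eqref{eq:L}.
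\end{proof}

\section{Equivalence with Riemannian gradient descent}\label{sec:equivalence}

We first fix the constants. Choose $\varepsilon>0$ so small that
\[
\gamma:=\kappa-2\varepsilon-(r+1)(\tau_0L+2\varepsilon)>0,
\]
and define the normal and tangential rates
\[
q:=1-\theta(\kappa-2\varepsilon),\qquad \mu:=1-\theta(\tau_0L+2\varepsilon).
\]
Both lie in $(0,1)$, and Bernoulli's inequality gives
\begin{equation}\label{eq:gap}
\mu\ge\mu^{r+1}\ge q+\gamma\theta .
\end{equation}
Put $\ell:=\min\{1,\varepsilon/C_0\}$ and $\rho:=C_0/\gamma$. Choose $\delta\le\delta_1$, and
then $\alpha_0\le\alpha_1$, so small that
\begin{equation}\label{eq:small}
C_0(\alpha_0+\delta)\le\varepsilon\ell,\qquad C_0(\alpha_0+\delta^2)\le\kappa\delta,\qquad
C_0\alpha_0\rho\tau_0\le\varepsilon .
\end{equation}
From now on $\alpha\le\alpha_0$. In particular $\eta\le\varepsilon\ell\le\varepsilon$, and
$\Phi(\U_\delta)\subset\U_\delta$ by Lemma~\ref{lem:estimates}(i).

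\subsection{The invariant manifold}

Let $\mathcal G$ be the set of $C^1$ maps $h\colon\M\to B_\delta$ with
$\norm{\DD h}_\infty\le\ell$. For $h\in\mathcal G$, put $G_h(y):=Y(y,h(y))$.

\begin{proposition}\label{prop:graph}
For $h\in\mathcal G$, the map $G_h$ is a diffeomorphism of $\M$ whose inverse is
$\mu^{-1}$-Lipschitz. The graph transform $\Tr h:=Z(\cdot,h(\cdot))\circ G_h^{-1}$ maps
$\mathcal G$ into itself, and
\begin{equation}\label{eq:pinch}
|Z(y,z)-\Tr h(Y(y,z))|\le q\,|z-h(y)|\qquad\text{on }\M\times B_\delta .
\end{equation}
It has a unique fixed point $h_*$, which is of class $C^r$ and of class $C^{1,\nu}$ for some
$\nu>0$. If $h^z_k$ denotes the $k$th iterate of the constant function $z\in B_\delta$, then
$\norm{h_k^z-h_*}_{C^1}\le C'\vartheta^k$ for some $\vartheta<1$, uniformly in $z$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:estimates}(i) gives
\[
|\DD G_h\xi|\ge(1-\alpha L-\theta\eta-C_0\theta\ell)|\xi|\ge\mu|\xi| .
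\]
So $G_h$ is a local diffeomorphism of a compact manifold, hence a covering. It is homotopic to
the identity through $p((1-t)y+tG_h(y))$, so it has one sheet. The bound on $\DD G_h$ gives the
Lipschitz constant of the inverse. Next, $\Tr h$ takes values in $B_\delta$, and
\[
\norm{\DD\Tr h}\le\mu^{-1}\bigl(\theta\varepsilon\ell+(1-\kappa\theta+\theta\varepsilon)\ell\bigr)
=q\ell/\mu\le\ell .
\]
Furthermore,
\begin{equation}\label{eq:coef}
\norm{\partial_zZ-\DD(\Tr h)\,\partial_zY}\le1-\kappa\theta+\theta\varepsilon+\ell C_0\theta\le q .
\end{equation}
Integrating along the segment from $h(y)$ to $z$ proves \eqref{eq:pinch}. Taking
$z=\tilde h(y)$ in \eqref{eq:pinch} shows that $\Tr$ is a $q$-contraction of $\mathcal G$ for
the uniform norm. Thus the smooth functions $h_k=h_k^z$ converge uniformly to a limit $h_*$
that does not depend on $z$, and $\norm{h_{k+1}-h_k}_\infty\le2\delta q^k$.

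Differentiate the identity $h_{k+1}\circ G_{h_k}=Z(\cdot,h_k(\cdot))$ covariantly $j\ge2$ times.
The terms of top order give
\[
(\nabla^jh_{k+1})[\DD G_{h_k}\,\cdot\,,\dots,\DD G_{h_k}\,\cdot\,]
=(\partial_zZ-\DD h_{k+1}\,\partial_zY)\,\nabla^jh_k+\cdots .
\]
The omitted terms are polynomials, with bounded coefficients, in the derivatives of $h_k$ and
$h_{k+1}$ of order less than $j$. By \eqref{eq:coef},
\begin{equation}\label{eq:higher}
\norm{\nabla^jh_{k+1}}_\infty\le q\mu^{-j}\norm{\nabla^jh_k}_\infty+C'
\end{equation}
as soon as those lower derivatives are bounded. By \eqref{eq:gap} and induction on $j$, the
sequence $(h_k)$ is bounded in $C^{r+1}$. Hence $h_*$ is $C^r$.

For $j=2$, inequality \eqref{eq:higher} holds whatever the value of $r$. Since $q<\mu$, we can
pick $b>\max\{1,q/\mu^2\}$ with $qb<1$. Then $\norm{h_k}_{C^2}\le C'b^k$. The interpolation
inequality
$\norm{u}_{C^{1,\nu}}\le C'\norm{u}_\infty^{(1-\nu)/2}\norm{u}_{C^2}^{(1+\nu)/2}$ gives
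\[
\norm{h_{k+1}-h_k}_{C^{1,\nu}}\le C'\bigl(q^{1-\nu}b^{1+\nu}\bigr)^{k/2},
\]
which decays geometrically if $\nu$ is small. So $h_*\in\mathcal G\cap C^{1,\nu}$, and $h_*$
is the unique fixed point of the contraction $\Tr$.
\end{proof}

We write $G:=G_{h_*}$. The graph of $h_*$ is invariant under $\Phi$, and $G$ is the induced map
of $\M$. By \eqref{eq:pinch}, the defect $e(x):=c(x)-h_*(p(x))$ satisfies
\begin{equation}\label{eq:defect}
|e(\Phi(x))|\le q\,|e(x)|\qquad\text{for all }x\in\U_\delta .
\end{equation}

\subsection{The shadow of a landing sequence}

\begin{proposition}\label{prop:shadow}
The maps $\pi_k:=G^{-k}\circ p\circ\Phi^k$ converge uniformly on $\U_\delta$ to a continuous map
$\pi$. One has $\pi\circ\Phi=G\circ\pi$ and
\begin{equation}\label{eq:shadow}
\dist(\pi(x),p(x))\le\rho\,|e(x)| .
\end{equation}
The map $\pi$ sends each layer homeomorphically onto $\M$. A Borel set $\mathcal Z\subset\M$ has
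zero volume if and only if $\pi^{-1}(\mathcal Z)$ has zero Lebesgue measure.
\end{proposition}
\begin{proof}
Let $x_k=\Phi^k(x)$ and $\hat y_k=p(x_k)$. The bound on $\partial_zY$ gives
$\dist(\hat y_{k+1},G(\hat y_k))\le C_0\theta|e(x_k)|$. With \eqref{eq:defect}, we get
\[
\dist(\pi_{k+1}(x),\pi_k(x))\le C_0\theta\,\mu^{-k-1}q^k|e(x)| .
\]
These bounds sum to $C_0\theta|e(x)|/(\mu-q)\le\rho|e(x)|$. This proves the uniform convergence,
and \eqref{eq:shadow} for $\pi$ and for every $\pi_k$. The identity
$\pi_k\circ\Phi=G\circ\pi_{k+1}$ passes to the limit.

Fix $z\in B_\delta$, and identify the layer $\{c=z\}$ with $\M$ through $X(\cdot,z)$. Put
$G_j:=G_{h_j^z}$. On this layer, $\hat y_{j+1}=G_j(\hat y_j)$, so that
\[
\pi_k=G^{-k}\circ G_{k-1}\circ\dots\circ G_0
\]
is a diffeomorphism. A uniform limit of surjections of $\M$ is surjective. Suppose that two
points $x,x'$ of the layer have the same image under $\pi$. Then $\pi(x_k)=\pi(x_k')$ for all $k$,
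and \eqref{eq:shadow} gives
\[
\mu^k\dist(\hat y_0,\hat y_0')\le\dist(\hat y_k,\hat y_k')\le4\rho\delta q^k .
\]
Since $q<\mu$, we have $x=x'$. So $\pi$ is a homeomorphism on the layer.

By the chain rule, the Jacobian of $\pi_k$ on the layer satisfies
\[
\log\Jac\pi_k(x)=\sum_{j<k}\bigl(\log\Jac G_j(\hat y_j)-\log\Jac G(\pi_{k-j}(x_j))\bigr).
\]
Here $\dist(\pi_{k-j}(x_j),\hat y_j)\le2\rho\delta q^j$. By Proposition~\ref{prop:graph},
$\log\Jac G$ is $\nu$-H\"older and differs from $\log\Jac G_j$ by at most $C'\vartheta^j$. The sum
is therefore bounded uniformly in $k$, $x$ and $z$. For every continuous $\phi\ge0$ on $\M$,
the integral of $\phi\circ\pi_k$ over the layer then lies between $\frac1{C'}\int_\M\phi$ and
$C'\int_\M\phi$. The same holds for $\pi$ in the limit. Integrating in $z$ shows that the image
of Lebesgue measure under $\pi$ is comparable to the volume of $\M$.
\end{proof}

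\subsection{The hidden retraction}

The key step is to show that $h_*$ is a multiple of $v$ with a regular coefficient. We use the
$C^r$ section theorem \citep[Theorem~3.5]{HPS77}, in the following form. Let $G$ be a $C^r$
diffeomorphism of a compact manifold, with $r\ge1$, whose inverse is $k_1$-Lipschitz. Let $\Psi$
be a $C^r$ self-map of a disc bundle that covers $G$ and is $k_2$-Lipschitz on the fibers. If
$k_2<1$ and $k_2k_1^r<1$, then the unique continuous $\Psi$-invariant section is $C^r$.

\begin{proposition}\label{prop:division}
There is a $C^r$ field of linear maps $a(y)\colon\TT_y\M\to\F$ such that
\[
h_*(y)=a(y)v(y),\qquad\norm{a(y)}\le\rho\tau .
\]
Moreover, $|V(G(y))|\ge\mu|V(y)|$. If $r\ge1$, then $|h_*(y)|\le\rho\,|v(y)|^2/\theta$.
\end{proposition}
\begin{proof}
Evaluate the maps of Lemma~\ref{lem:estimates}(ii) at $(y,h_*(y))$. They are $C^r$ in $y$, and
\begin{equation}\label{eq:cocycle}
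h_*\circ G=\Lambda h_*+Qv,\qquad v\circ G=Av+Bh_* .
\end{equation}
By \eqref{eq:small}, we have $\norm{\Lambda}\le q-\theta\varepsilon$,
$|A\xi|\ge(\mu+\theta\varepsilon)|\xi|$ and $\rho\tau\norm{B}\le\theta\varepsilon$. For a linear map
$a\colon\TT_y\M\to\F$ with $\norm a\le\rho\tau$, it follows that $A+Ba$ is invertible, with inverse
of norm at most $1/\mu$. Define
\[
\Psi_y(a):=(\Lambda a+Q)(A+Ba)^{-1}\colon\TT_{G(y)}\M\to\F .
\]
Since $\norm Q\le C_0\alpha=\rho\tau\gamma\theta$, inequality \eqref{eq:gap} gives
$\norm{\Psi_y(a)}\le\rho\tau(q+\gamma\theta)/\mu\le\rho\tau$. The derivative
\[
\DD\Psi_y(a)[\dot a]=(\Lambda-\Psi_y(a)B)\,\dot a\,(A+Ba)^{-1}
\]
has norm at most $q/\mu<1$. So $\Psi$ induces a contraction on the continuous sections of the disc
bundle of radius $\rho\tau$. Its fixed point satisfies $a(G(y))=\Psi_y(a(y))$. It is $C^r$ by the
section theorem, because $(q/\mu)\mu^{-r}<1$.

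Let $\Delta=h_*-av$. From \eqref{eq:cocycle} and $(a\circ G)(A+Ba)=\Lambda a+Q$, we obtain
\[
\Delta\circ G=\bigl(\Lambda-(a\circ G)B\bigr)\Delta .
\]
As $G$ is onto, $\norm\Delta_\infty\le q\norm\Delta_\infty$. Hence $\Delta=0$. It follows that
$v\circ G=(A+Ba)v$, which gives $|V\circ G|\ge\mu|V|$.

Finally, \eqref{eq:cocycle} gives $|h_*\circ G|\le q|h_*|+C_0|v|^2$. If $r\ge1$, we iterate this
along the backward orbit of $y$, and use $\mu^2\ge q+\gamma\theta$:
\[
|h_*(y)|\le C_0\sum_{j\ge1}q^{j-1}\mu^{-2j}|v(y)|^2=\frac{C_0|v(y)|^2}{\mu^2-q}
\le\frac{\rho\,|v(y)|^2}{\theta}.\qedhere
\]
\end{proof}

We can now state the main result. It also holds for tangent terms that are not gradients.

\begin{theorem}[Landing is a retraction method]\label{thm:main}
Assume A\ref{A1} and A\ref{A2}, and let $r\ge0$ be an integer. Suppose either that A\ref{A3} holds
and $\omega_0>(r+1)L_*/\kappa$, or that \eqref{eq:L} holds and $\omega_0>(r+1)L/\kappa$. There are
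$\alpha_0,\delta,C>0$ with the following property. For all
\[
0<\alpha\le\alpha_0,\qquad\omega_0\le\omega\le1/\alpha,
\]
the tube $\U_\delta$ is mapped into itself by $\Phi$, and there exist a $C^r$ retraction $R$ and a
continuous map $\pi\colon\U_\delta\to\M$ such that:
\begin{enumerate}[(i)]
\item For every landing sequence with $x_0\in\U_\delta$, the points $y_k:=\pi(x_k)$ satisfy
\[
y_{k+1}=R_{y_k}\bigl(\alpha V(y_k)\bigr)\qquad\text{for all }k\ge0 .
\]
The map $y\mapsto R_y(\alpha V(y))$ is a $C^1$ diffeomorphism of $\M$.
\item The map $\pi$ sends each layer homeomorphically onto $\M$. A Borel subset of $\M$ is null if
and only if its preimage under $\pi$ is null.
\item One has $\norm{R_y(\xi)-\Ret_y(\xi)}\le C\norm\xi^2/\omega$ whenever $\norm\xi\le1/C$.
\item There are numbers $0<q<\mu<1$, with $q\le1-\alpha\omega/C$, such that all these sequences satisfy
\[
\norm{x_k-y_k}\le\frac{C\alpha}{\omega}\norm{V(y_k)}+Cq^k,\qquad
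\norm{V(y_k)}\ge\frac{\mu^k}{C}\norm{V(y_0)} .
\]
If $r\ge1$, the first bound also holds with $\norm{V(y_k)}^2$ in place of $\norm{V(y_k)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:metric} reduces the first case to the second. Insert $z=h_*(y)=a(y)v$ into
\eqref{eq:Y}. This gives
\[
G(y)=p(y+v)+E(y)[v,v],\qquad
E(y)[\xi,\xi]:=\Gamma[\xi,a(y)\xi]+\theta\,\Gamma[a(y)\xi,a(y)\xi],
\]
where the coefficients $\Gamma$ are evaluated at $(y,h_*(y))$. The field $E$ is $C^r$, and
$\norm{E}\le C\tau$. There is thus a radius $\delta_2>0$, independent of $\alpha$ and $\omega$, such that
\begin{equation}\label{eq:R}
R_y(\xi):=p\bigl(p(y+\xi)+E(y)[\xi,\xi]\bigr)
\end{equation}
is defined for $|\xi|\le2\delta_2$. We obtain a map on all of $\TT\M$ by replacing $\xi$ in
\eqref{eq:R} with $\chi(|\xi|)\xi$, where $0\le\chi\le1$ is smooth, equals $1$ on $[0,\delta_2]$ and
vanishes beyond $2\delta_2$. Since $\DD p(y)$ is the identity on $\TT_y\M$, this map is a $C^r$
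retraction.

Decrease $\alpha_0$ so that $|v|\le\delta_2$ on $\M$. Then $R_y(v(y))=p(G(y))=G(y)$. Statements (i) and
(ii) now follow from Propositions~\ref{prop:graph} and~\ref{prop:shadow}.

By \eqref{eq:R}, we have $\norm{R_y(\xi)-p_\tau(y+\xi)}\le C\tau|\xi|^2$ for $|\xi|\le\delta_2$. The smooth
function $p_\tau(y+\xi)-p_0(y+\xi)$ vanishes at $\tau=0$, and vanishes with its $\xi$-derivative at
$\xi=0$. So it is $O(\tau|\xi|^2)$ too. This proves (iii).

For (iv), the point $x_k$ has coordinates $\bigl(p(x_k),h_*(p(x_k))+e(x_k)\bigr)$, while $y_k$ has
coordinates $(y_k,0)$. Since $h_*$ is $\ell$-Lipschitz, \eqref{eq:shadow} and \eqref{eq:defect} give
\[
\norm{x_k-y_k}\le C\bigl(|h_*(y_k)|+|e(x_k)|\bigr)\le C|h_*(y_k)|+Cq^k .
\]
Proposition~\ref{prop:division} completes the proof, because $\alpha^2/\theta=\alpha\tau=\alpha/\omega$.
\end{proof}

\subsection{Transfer of convergence guarantees}

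By (iii), the retraction satisfies $\norm{R_y(\xi)-y-\xi}\le C\norm\xi^2$ for small $\xi$, uniformly in the
parameters. This is the property on which the first-order theory of \eqref{eq:rgd} rests \citep{BAC19}.
A \emph{strict saddle} is a critical point at which $\Hess f$ has a negative eigenvalue.

\begin{corollary}\label{cor:transfer}
Assume A\ref{A1}--A\ref{A3} and $\omega_0>L_*/\kappa$. In the setting of Theorem~\ref{thm:main}, after
decreasing $\alpha_0$ if necessary, the following statements hold.
\begin{enumerate}[(i)]
\item One has $f(y_{k+1})\le f(y_k)-\alpha(1-C\alpha)\norm{\grad f(y_k)}_g^2$, with $C\alpha\le1/2$. The
sequences $(x_k)$ and $(y_k)$ have the same accumulation points, and these are critical.
\item If $y_0$ is not critical and $y_k\to y_\infty$, then
\[
\limsup_{k\to\infty}\left|\frac{\norm{x_k-y_\infty}}{\norm{y_k-y_\infty}}-1\right|\le\frac{C\alpha}{\omega}.
\]
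\item If $f$ and $c$ are real analytic, then every landing sequence in $\U_\delta$ has finite length and
converges to a critical point.
\item A property that the iteration \eqref{eq:rgd} with retraction $R$ has for almost every $y_0\in\M$ holds
for $(\pi(x_k))$ for almost every $x_0\in\U_\delta$. In particular, the set of $x_0\in\U_\delta$ for which
$(x_k)$ converges to a strict saddle is null.
\end{enumerate}
\end{corollary}
\begin{proof}
The quadratic bound on $R$ gives $f(R_y(\xi))\le f(y)+\DD f(y)\xi+C\norm\xi^2$, and hence the decrease in
(i). So $V(y_k)\to0$, and $x_k-y_k\to0$ by Theorem~\ref{thm:main}(iv).

For (ii), the same statement gives $q^k=o(\norm{V(y_k)})$. It remains to note that
$0<\norm{V(y_k)}\le C\norm{y_k-y_\infty}$.

For (iii), we have the decrease in (i) and $\norm{y_{k+1}-y_k}\le C\alpha\norm{V(y_k)}$. The usual argument
with the \L ojasiewicz inequality on $\M$ \citep{AMA05} then gives $\sum_k\norm{V(y_k)}<\infty$. Thus $(y_k)$
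has finite length, and $\sum_k\norm{x_k-y_k}<\infty$.

The first claim of (iv) is Theorem~\ref{thm:main}(ii). At a critical point, $\DD G=\Id-\alpha\Hess f$, which has
an eigenvalue larger than $1$ at a strict saddle. For a $C^1$ map with everywhere invertible differential, the
points whose orbits converge to a fixed point with such an eigenvalue form a null set
\citep[Theorem~2]{LPPSJR19}.
\end{proof}

The corollary includes the full Newton correction, $\alpha\omega=1$ and $H=\Id$. In that case $\DD\Phi$ is
singular at every critical point, so the theorem just quoted cannot be applied to $\Phi$ itself.

\section{Sharpness of the threshold}\label{sec:sharp}

One could hope that the condition $\kappa\omega>L_*$ serves only to make the retraction regular, and that some
continuous equivalence survives without it. This is not so. The obstruction is an orbit that joins two saddle
points, a familiar source of topological invariants \citep{P78}.

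\begin{theorem}\label{thm:sharp}
There is a problem satisfying A\ref{A1}--A\ref{A3}, with the Euclidean metric, the pseudoinverse normal step
and $\kappa=L_*=1$, that has the following property. Let $\alpha,\omega\in(0,1)$, and let $\U_\delta$ be any
sufficiently thin tube. There is no pair of maps $G\colon\M\to\M$ and $\pi\colon\U_\delta\to\M$ such that $\pi$
is continuous, $\pi$ is bijective on each layer, and $\pi(\Phi(x))=G(\pi(x))$ whenever $x$ and $\Phi(x)$ lie in
$\U_\delta$.
\end{theorem}
\begin{proof}
In this proof, $\varpi=3.14\ldots$ denotes the half period of the sine. Let $\mathcal C$ be a smooth simple
closed plane curve, parameterized by arc length in $\R/4\varpi\mathbb Z$, that is straight on $[-1,\varpi+1]$.
Take $\M=\mathcal C\times\mathcal C\subset\R^4$. Near $\M$, use as coordinates the arc lengths $u,s$ and the
signed distances $z_1,z_2$ to the two curves. Set
\[
c=(z_1,z_2),\qquad f=\tfrac12(1+\sin^2s)\cos u-z_2\sin s,
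\]
and extend these functions smoothly to $\R^4$ without creating zeros of $c$. For $d_N=-\DD c^\dagger c$, we have
$H=\Id$. The metric of $\M$ is $du^2+ds^2$. At a critical point, $\sin u=0$, and the Hessian has eigenvalues
$-\frac12(1+\sin^2s)\cos u$ and $\cos2s\cos u$. Hence $L_*=1$.

Above the straight parts, the coordinates are Cartesian, and $\Phi$ reads
\begin{equation}\label{eq:example}
u^+=u+\tfrac\alpha2(1+\sin^2s)\sin u,\qquad
s^+=s-\alpha\cos s\,(\sin s\cos u-z_2),\qquad z^+=(1-\alpha\omega)z .
\end{equation}
The segment $I=\{0\le u\le\varpi,\ s=0,\ z=0\}$ is invariant. Write $\operatorname{sinc}t=(\sin t)/t$, and fix
$\epsilon\in(0,1/4)$ so small that
\[
b:=\cos(2\epsilon)\operatorname{sinc}(2\epsilon)>\omega,
\]
and that the $\epsilon$-neighborhood of $I$ and its image under $\Phi$ lie where the coordinates are Cartesian.

Suppose that $G$ and $\pi$ exist. Then $(\pi,c)$ is a continuous bijection from the compact set $\U_\delta$ onto
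$\M\times B_\delta$, so its inverse is uniformly continuous. There is thus $\zeta\in(0,\delta]$ such that
\begin{equation}\label{eq:unif}
\pi(x)=\pi(x')\ \text{ and }\ \norm{c(x)-c(x')}\le\zeta\quad\Longrightarrow\quad\norm{x-x'}\le\epsilon .
\end{equation}
Let $(\bar x_k)$ be an orbit in $I$ with $0<\bar u_0<\epsilon$. Its coordinate $\bar u_k$ increases to $\varpi$.
Let $T$ be the last index with $\bar u_T\le\epsilon$. Then $T\to\infty$ as $\bar u_0\to0$.

Let $x_0$ be the point with $\pi(x_0)=\pi(\bar x_0)$ and $c(x_0)=(0,\zeta)$. By induction, \eqref{eq:example} and
\eqref{eq:unif} give, for all $k$,
\[
c(x_k)=\bigl(0,(1-\alpha\omega)^k\zeta\bigr),\qquad\pi(x_k)=\pi(\bar x_k),\qquad\norm{x_k-\bar x_k}\le\epsilon .
\]
In particular $|s_k|\le\epsilon$. With $b_k:=\cos(u_k)\operatorname{sinc}(2s_k)\in[-1,1]$, we have
\[
s_{k+1}=(1-\alpha b_k)s_k+\alpha\zeta(1-\alpha\omega)^k\cos s_k .
\]
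The products $P_k:=\prod_{j<k}(1-\alpha b_j)$ are positive. They tend to infinity, because $b_k\le-b$ for large
$k$. Hence $s_k/P_k\to0$, which means that
\[
-s_0=\sum_{k\ge0}\frac{\alpha\zeta(1-\alpha\omega)^k\cos s_k}{P_{k+1}} .
\]
All terms are positive, and $b_j\ge b$ for $j\le T$. Keeping only the term $k=T$, we find
\[
\epsilon\ge|s_0|\ge\frac{\alpha\zeta}{2}\,\frac{(1-\alpha\omega)^T}{(1-\alpha b)^{T+1}} .
\]
Since $b>\omega$, the right side tends to infinity as $\bar u_0\to0$. This is a contradiction.
\end{proof}

On this problem, the equivalence holds for every $\omega>1$ once $\alpha$ is small, and fails for every
$\omega<1$. Below the threshold, the infeasibility outlives the tangential error near the first saddle, and it
then decides on which side the iterates pass the second.

\section{Application to orthogonality constraints}\label{sec:stiefel}

Let $\M=\mathrm{St}(n,p)$ be the Stiefel manifold, with $n\ge2$ and $c(X)=\frac12(X^\top X-I_p)$. Up to the scaling
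of its parameters, the landing method of \citet{AP22} and \citet{AVGA24} is
\begin{equation}\label{eq:stiefel}
X_{k+1}=X_k-\alpha\bigl(\nabla f(X_k)X_k^\top-X_k\nabla f(X_k)^\top\bigr)X_k
-\frac{\alpha\omega}{2}X_k(X_k^\top X_k-I_p).
\end{equation}
For $\alpha\omega=1$, the normal term is the Newton--Schulz correction. In this section, $\grad f$ and $L_*$ refer
to the canonical metric $g(\xi,\xi')=\langle\xi,(I_n-\frac12XX^\top)\xi'\rangle$.

\begin{corollary}\label{cor:stiefel}
Let $f$ be smooth and $\omega_0>L_*$. For small $\alpha$ and $\omega_0\le\omega\le1/\alpha$, the conclusions of
Theorem~\ref{thm:main} (with $r=0$) and of Corollary~\ref{cor:transfer} hold for \eqref{eq:stiefel}. For small
$\xi\in\TT_X\M$, the hidden retraction satisfies
\[
\bigl\|R_X(\xi)-(X+\xi)(I_p+\xi^\top\xi)^{-1/2}\bigr\|\le\frac C\omega\norm\xi^2 .
\]
\end{corollary}
\begin{proof}
The tangent term has the form $\Omega X$ with $\Omega$ skew-symmetric, so $\DD c(X)V(X)=0$. On $\M$ it equals
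$-(\nabla f-X\nabla f^\top X)$, which is $-\grad f$ \citep{EAS98}. The normal term corresponds to
$S(X)\Sigma=X\Sigma$ for symmetric $\Sigma$. Thus $H=\Id$ on $\M$, and $\kappa=1$. The normal space is
$\NN_X=\{X\Sigma:\Sigma=\Sigma^\top\}$, so $p_0$ is the polar factor and $\Ret$ is the polar retraction.
\end{proof}

The Euclidean metric, the $\beta$-metrics and the new metric of \citet[Section~7]{GF26} all have this same normal
space on $\M$. Each of them therefore leads, above its own threshold and for small steps, to gradient descent in
its own tangent metric with a nearly polar retraction.

The threshold is explicit for principal component analysis. Let $f(X)=-\frac12\operatorname{trace}(X^\top MX)$, where
$M$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $p<n$. A critical point spans an
invariant subspace of $M$. The nonzero eigenvalues of the Hessian there are differences $\lambda_i-\lambda_j$, with
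$\lambda_i$ belonging to this subspace and $\lambda_j$ to its orthogonal complement, and all such differences occur.
Hence
\[
L_*=\lambda_1-\lambda_n ,
\]
and every critical point is a global minimizer or a strict saddle. Fix $\omega_0>\lambda_1-\lambda_n$. For small
$\alpha$ and $\omega_0\le\omega\le1/\alpha$, Corollary~\ref{cor:transfer} shows that \eqref{eq:stiefel} converges to a
global minimizer from almost every point of the tube, with the asymptotic rate of its feasible shadow.

\end{document}
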